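# Exact consistency conditions for an algorithm solving Lasso, elastic-net and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the setting of supervised learning with an infinite dictionary, we determine all the a priori regularization parameters and stopping rules for which the algorithm of De Vito, Umanità and Villa (2011) recovers the coefficients of every sparse regression function with probability one. If the noise has a finite moment of order $p>1$, the parameter can be of order $n^{-\theta}$, with $\theta=\min\{1-1/p,\ p/(p+2),\ 2/3\}$, and no smaller. At this threshold the algorithm also predicts at the optimal rate. The only exception is $p=2$, where the exact condition involves an iterated logarithm.

*Keywords:* Learning theory, Regularization, Sparsity, Strong consistency, Heavy tails

*2020 MSC:* 65J20, 62G08, 68T05, 60F15

## 1. Introduction

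This paper concerns the learning algorithm introduced by Umanità and Villa (2010) and proved consistent by De Vito et al. (2011). It performs finitely many projected gradient steps on a regularized empirical error. We give conditions on its parameters that are necessary and sufficient for consistency, under a moment assumption of any order on the noise.

The data are $n$ independent copies of an input-output pair $(X,Y)$. The regression function $f^*$ is assumed to have an expansion with summable coefficients on a dictionary $(\varphi_s)_{s\in\Gamma}$. The features may be linearly dependent, so $f^*$ may have many expansions. The Lasso (Tibshirani (1996)), the elastic-net (Zou and Hastie (2005)) and Tikhonov regularization (Engl et al. (1996)) select different ones. All three are reached by varying $R$ in the problem

$$\min_{\|\beta\|_1\le R}\ \frac1n\sum_{i=1}^n\Big\|\sum_s\beta_s\varphi_s(X_i)-Y_i\Big\|^2+\lambda\|\beta\|_2^2 .\tag{1}$$

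De Vito et al. (2011) show that a suitably stopped iteration for (1) converges almost surely to the selected coefficients. They require the noise to satisfy a conditional exponential moment bound, and they take $\lambda_n\to0$ with $\sqrt n\,\lambda_n/\log n\to\infty$. The same condition on $\lambda_n$ appears for the penalized elastic-net in De Mol et al. (2009), and for more general penalties with bounded outputs in Combettes et al. (2018). More recently, Rastogi et al. (2026) obtained strong consistency and rates for the $\ell^1$ penalty, with sub-exponential noise and an injective forward operator. Injectivity excludes the choice among different expansions.

Here we assume only that the noise belongs to $L^p$, and we let it depend on the input. Set

$$\theta=\begin{cases}1-1/p, & 1\le p\le 2,\\ p/(p+2), & 2\le p\le 4,\\ 2/3, & 4\le p\le\infty .\end{cases}\tag{2}$$

For $p\neq2$ we prove that the algorithm stopped after $m_n$ steps is strongly consistent for all such models if and only if $\lambda_n\to0$, $m_n\lambda_n\to\infty$ and $\liminf_n n^\theta\lambda_n>0$. For $p=2$ one more condition is needed, and we identify it. In particular, under the hypotheses of De Vito et al. (2011) the exact threshold is $n^{-2/3}$, and the threshold itself is admissible. This endpoint matters, because it is the only order of $\lambda_n$ giving both consistent selection and the optimal prediction rate.

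The exponents in (2) are familiar from prediction problems. The value $2/3$ is what the entropy bounds of Ball and Pajor (1990) give for least squares on a convex hull of this size. The value $p/(p+2)$ occurs in the aggregation bounds of Audibert (2009). The Marcinkiewicz–Zygmund exponent $1-1/p$ occurs in Han and Wellner (2019), who study least squares with noise independent of the input; Kuchibhotla and Patra (2022) treat noise with bounded conditional variance. Those results are bounds in expectation or in probability. To recover the coefficients at the threshold we need an almost sure $o(n^{-\theta})$ bound for an offset process of the type considered by Liang et al. (2015). We obtain it by applying the translated sparsity prior of Dalalyan and Tsybakov (2008, 2012) separately at each dyadic level of the noise.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 proves the main theorem. The strong laws and the lower bounds for prediction are proved in Appendix A.

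## 2. The model

Apart from the hypothesis on the noise, the framework is that of De Vito et al. (2011). Let $\mathcal X$ be a Polish space and $\mathcal Y$ a real separable Hilbert space. A constant $\kappa>0$ is fixed throughout. A *dictionary* is a countable family of measurable maps $\varphi_s:\mathcal X\to\mathcal Y$ with

$$\sum_{s\in\Gamma}\|\varphi_s(x)\|^2\le\kappa\qquad\text{for all }x\in\mathcal X.\tag{3}$$

For $\beta\in\ell^2(\Gamma)$ we write $f_\beta=\sum_s\beta_s\varphi_s$ and $\Phi_x\beta=f_\beta(x)$, so that $\|\Phi_x\|\le\sqrt\kappa$.

A *model* consists of such spaces, a dictionary, and the law $\rho$ of a pair $(X,Y)$ satisfying

$$Y=f^*(X)+W,\qquad \mathbf E[W\,|\,X]=0,\qquad f^*=f_{\beta^*}\ \text{ for some }\beta^*\in\ell^1(\Gamma).\tag{4}$$

For $1\le p\le\infty$, let $\mathcal P_p$ be the class of models with $\|W\|\in L^p$. No bound on the conditional moments of $W$ is imposed. The class considered by De Vito et al. (2011) contains $\mathcal P_\infty$ and is contained in $\mathcal P_4$.

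Put $\|f\|_\rho^2=\int\|f(x)\|^2d\rho(x,y)$ and $\mathcal C=\{\beta\in\ell^2(\Gamma):\|f_\beta-f^*\|_\rho=0\}$. The ball $B_R=\{\|\beta\|_1\le R\}$ is convex and weakly compact in $\ell^2(\Gamma)$, and $P_R$ denotes the projection onto it. Define

$$R_\infty=\min_{\beta\in\mathcal C}\|\beta\|_1,\qquad \beta_R^\dagger=\operatorname*{argmin}_{\beta\in\mathcal C\cap B_R}\|\beta\|_2^2\quad(R\ge R_\infty).\tag{5}$$

For $R=R_\infty$ this is the Lasso solution of least $\ell^2$ norm. As $R$ increases it passes through elastic-net solutions, and it equals the Tikhonov solution as soon as the latter lies in $B_R$ (Umanità and Villa (2010)).

Let $(X_i,Y_i)_{i\ge1}$ be an infinite i.i.d. sequence with law $\rho$, and let $W_i=Y_i-f^*(X_i)$. We give $\mathcal Y^n$ the scalar product $\langle z,w\rangle_n=\frac1n\sum_i\langle z_i,w_i\rangle$, and set $\mathbf Y=(Y_i)_{i\le n}$, $\mathbf W=(W_i)_{i\le n}$ and $\Phi_n\beta=(f_\beta(X_i))_{i\le n}$. The algorithm is

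$$\beta^0_{\lambda,R,n}=0,\qquad \beta^{m+1}_{\lambda,R,n}=P_R\Big[(1-\lambda\gamma_n^{(m)})\beta^m_{\lambda,R,n}+\gamma_n^{(m)}\Phi_n^*(\mathbf Y-\Phi_n\beta^m_{\lambda,R,n})\Big].\tag{6}$$

The step sizes are any given numbers such that

$$0<\underline\gamma\le\gamma_n^{(m)}\le\overline\gamma<2/(1+\kappa).\tag{7}$$

## 3. Consistency for selection and prediction

We now state the main results. Consider deterministic sequences $\lambda_n\in(0,1]$ and $m_n\in\{1,2,\dots\}$, and abbreviate

$$\beta_{R,n}=\beta^{m_n}_{\lambda_n,R,n},\qquad f_{R,n}=f_{\beta_{R,n}},\qquad d_j=\min_{2^j\le n<2^{j+1}}n\lambda_n^2 .$$

**Theorem 1.** *Let $1\le p\le\infty$, let $\theta$ be given by (2), and fix $R_*>0$. The following statements are equivalent.*

*(a) For every model in $\mathcal P_p$, with probability 1,*

$$\lim_n\ \sup_{R_\infty\le R\le\overline R}\big\|\beta_{R,n}-\beta_R^\dagger\big\|_2=0\qquad\text{for every finite }\overline R\ge R_\infty.\tag{8}$$

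*(b) For every model in $\mathcal P_p$ with $\mathcal Y=\mathbb R$ and $R_\infty\le R_*$, we have $\|\beta_{R_*,n}-\beta^\dagger_{R_*}\|_2\to0$ with probability 1.*

*(c) The parameters satisfy*

$$\lambda_n\to0,\qquad m_n\lambda_n\to\infty,\qquad \liminf_n n^\theta\lambda_n>0,\tag{9}$$

*and, in the case $p=2$, there is $c>0$ such that*

$$\sup_{J\ge1}\ \sum_{j=J}^{2J}e^{-cd_j}<\infty.\tag{10}$$

*When these statements hold, every model in $\mathcal P_p$ also satisfies*

$$\sup_{R_\infty\le R\le\overline R}\|f_{R,n}-f^*\|_\rho^2=o(\lambda_n)\qquad\text{with probability }1.\tag{11}$$

**Remark 1.** The cases $p=4$ and $p=\infty$ together show that (9), with $\theta=2/3$, is the exact criterion for the class of De Vito et al. (2011). The sufficiency of $m_n\lambda_n\to\infty$ as a stopping rule is implicit in their proof. Theorem 1 shows that the iteration cannot be stopped earlier. Because (8) is uniform, $R$ may also be chosen from the data within $[R_\infty,\overline R]$.

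**Remark 2.** For $\lambda_n=n^{-1/2}(\log\log n)^a$, condition (10) holds exactly when $a\ge1/2$. It also holds for every sequence allowed by De Vito et al. (2011), so their theorem needs only a finite variance. For $p=1$ the conditions in (9) are incompatible, so no a priori choice works on the whole of $\mathcal P_1$. Necessity always refers to the whole class: a particular model may tolerate smaller parameters.

Theorem 1 singles out one order of magnitude for $\lambda_n$.

**Corollary 1.** *Let $1<p\le\infty$, $p\ne2$, and $R>0$. The two properties*

$$\|\beta_{R,n}-\beta_R^\dagger\|_2\to0,\qquad \|f_{R,n}-f^*\|_\rho^2=o(n^{-\theta})$$

*hold with probability 1 for every model in $\mathcal P_p$ with $R_\infty\le R$ if and only if $\lambda_n\asymp n^{-\theta}$ and $m_n/n^\theta\to\infty$. Moreover, there is no positive sequence $\epsilon_n\to0$ for which some estimator has squared prediction error $O(\epsilon_nn^{-\theta})$ almost surely on all these models.*

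*Proof.* Sufficiency follows from (8) and (11). Conversely, the first property forces (9) by Theorem 1. The second then forces $\limsup_n n^\theta\lambda_n<\infty$ by Proposition 5(i) in the Appendix. The last assertion is Proposition 5(ii), applied to $\sqrt{\epsilon_n}$. □

In particular, for $p\ge4$ no sequence with $\sqrt n\,\lambda_n/\log n\to\infty$ attains the optimal rate.

### 3.1. Accuracy of the algorithm

Let $\mathcal E(\beta)=\|\Phi_n\beta-\mathbf Y\|_n^2+\lambda\|\beta\|_2^2$, and let $\hat\beta$ be its minimizer on $B_R$. The $O(1/m)$ rate of the projected gradient method is classical (see Combettes et al. (2018) and the references there). We include a proof in order to have constants independent of $\lambda$.

**Proposition 1.** *Put $c_1=2/\overline\gamma-1-\kappa>0$ and $\beta^m=\beta^m_{\lambda,R,n}$. For $\lambda\in(0,1]$ and $m\ge1$,*

$$\lambda\|\beta^m-\hat\beta\|_2^2\le\mathcal E(\beta^m)-\mathcal E(\hat\beta)\le\frac{K_n(R)}{m},\qquad K_n(R)=\frac{R^2+2R\|\Phi_n^*\mathbf Y\|_2/c_1}{\underline\gamma}.\tag{12}$$

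*Proof.* The first inequality follows from strong convexity. For the second, write $\gamma=\gamma_n^{(k)}$. Then $\beta^{k+1}=P_R(\beta^k-\frac\gamma2\nabla\mathcal E(\beta^k))$, and $\frac12\nabla\mathcal E$ is $(1+\kappa)$-Lipschitz. For $z\in B_R$, smoothness and convexity give

$$\mathcal E(\beta^{k+1})-\mathcal E(z)\le\langle\nabla\mathcal E(\beta^k),\beta^{k+1}-z\rangle+(1+\kappa)\|\beta^{k+1}-\beta^k\|_2^2 .$$

The variational inequality for $P_R$ then yields

$$\gamma\big(\mathcal E(\beta^{k+1})-\mathcal E(z)\big)\le\|\beta^k-z\|_2^2-\|\beta^{k+1}-z\|_2^2+\big(\gamma(1+\kappa)-1\big)\|\beta^{k+1}-\beta^k\|_2^2.\tag{13}$$

With $z=\beta^k$, we see that $\mathcal E$ decreases at step $k$ by at least $c_1\|\beta^{k+1}-\beta^k\|_2^2$. Hence

$$c_1\sum_k\|\beta^{k+1}-\beta^k\|_2^2\le\mathcal E(0)-\mathcal E(\hat\beta)\le2R\|\Phi_n^*\mathbf Y\|_2 .$$

Now take $z=\hat\beta$ in (13) and sum over $k<m$, using $\gamma(1+\kappa)-1\le1$ and the monotonicity of $\mathcal E(\beta^k)$. □

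Since $\|\Phi_n^*\mathbf Y\|_2\le\frac{\sqrt\kappa}{n}\sum_{i\le n}\|Y_i\|$, the sequence $K_n(R)$ is almost surely bounded.

## 4. Proof of Theorem 1

Clearly (a) implies (b). We prove that (c) implies (a) and (11), and then that (b) implies (c).

### 4.1. Sufficiency

We compare the iterate directly with $\beta_R^\dagger$. The effect of sampling is measured, for $r>0$, by the nonnegative variables

$$Z_n=\sup_{h\in B_r}\Big\{2\langle\mathbf W,\Phi_nh\rangle_n-\tfrac12\|\Phi_nh\|_n^2\Big\},\qquad Q_n=\sup_{h\in B_r}\Big\{\tfrac14\|f_h\|_\rho^2-\|\Phi_nh\|_n^2\Big\}.\tag{14}$$

By continuity, both suprema can be restricted to a countable set of finitely supported vectors.

**Proposition 2.** *Let $r=2\overline R$ and $\Delta_n=Z_n+Q_n/2+K_n(\overline R)/m_n$. With probability 1, for all $n$ and all $R\in[R_\infty,\overline R]$,*

$$\tfrac18\|f_{R,n}-f^*\|_\rho^2+\lambda_n\big(\|\beta_{R,n}\|_2^2-\|\beta_R^\dagger\|_2^2\big)\le\Delta_n.\tag{15}$$

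*Proof.* Since $\mathcal C$ is separable, almost surely $\mathbf Y=\Phi_n\beta+\mathbf W$ for all $n$ and all $\beta\in\mathcal C$. Put $h=\beta_{R,n}-\beta_R^\dagger\in B_r$. Then

$$\mathcal E(\beta_{R,n})-\mathcal E(\beta_R^\dagger)=\|\Phi_nh\|_n^2-2\langle\mathbf W,\Phi_nh\rangle_n+\lambda_n\big(\|\beta_{R,n}\|_2^2-\|\beta_R^\dagger\|_2^2\big).$$

The left side is at most $K_n(\overline R)/m_n$ by (12). By (14), the first two terms on the right add up to at least $\frac18\|f_h\|_\rho^2-Q_n/2-Z_n$. □

*Proof of (a) and (11).* Assume (c), which entails $p>1$. It is enough to treat integer $\overline R$. Propositions 3 and 4 in the Appendix give $\Delta_n=o(\lambda_n)$ almost surely. Fix a sample sequence for which this and (15) hold.

The function $v(R)=\|\beta_R^\dagger\|_2^2$ is convex and nonincreasing on $[R_\infty,\infty)$, hence upper semicontinuous. Suppose that, along a subsequence, $R_n\to R$ in $[R_\infty,\overline R]$, and that $z_n\in B_{R_n}$ satisfy

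$$\|f_{z_n}-f^*\|_\rho\to0,\qquad\|z_n\|_2^2\le v(R_n)+o(1).$$

Every weak cluster point of $(z_n)$ lies in $\mathcal C\cap B_R$ and has squared norm at most $v(R)$, so it equals $\beta_R^\dagger$. Since $\limsup\|z_n\|_2^2\le v(R)$, the convergence is strong.

This applies to $z_n=\beta^\dagger_{R_n}$ and, by (15), to $z_n=\beta_{R_n,n}$. Their difference therefore tends to zero, and compactness of $[R_\infty,\overline R]$ gives (8). Finally, (15) yields

$$\|f_{R,n}-f^*\|_\rho^2\le8\Delta_n+16\overline R\lambda_n\|\beta_{R,n}-\beta_R^\dagger\|_2,$$

which proves (11). □

### 4.2. Necessity

Assume (b). Multiplying $Y$ and $R$ by a positive constant multiplies the iterates and $\beta_R^\dagger$ by that constant. So (b) holds for every radius, and we may choose $R$ in each example.

**Step 1: $\lambda_n\to0$.** Take $R=1$, one constant feature $a\in(0,\sqrt\kappa]$, and $Y=a$. Then $\beta_R^\dagger=1$. Each step of (6) is nonexpansive and fixes the point $a^2/(a^2+\lambda_n)$, so $\beta_{R,n}\le2a^2/(a^2+\lambda_n)$. Consistency forces $\lambda_n<3a^2$ eventually, and $a$ is arbitrarily small.

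**Step 2: $m_n\lambda_n\to\infty$.** In this example the projection pushes the iterates along the null space of $\Phi_n$, and only the term $\lambda\|\beta\|_2^2$ can bring them back. Consider the orthogonal basis of $\mathbb R^3$

$$u_1=(2,1,5),\qquad u_2=(-2,-1,1),\qquad u_3=(1,-2,0).$$

Let $X$ be uniform on $\{1,2\}$ and $W=0$. Define three features by

$$f_\beta(1)=a\langle u_1,\beta\rangle,\qquad f_\beta(2)=\tfrac a{20}\langle u_2,\beta\rangle,\qquad 30a^2=\min\{\kappa,1/4\}.$$

Take $\beta^*=u_1+u_2=(0,0,6)$ and $R=7$. Then $\mathcal C=\beta^*+\mathbb Ru_3$ and $\beta_R^\dagger=\beta^*$.

The operator $\Phi_n^*\Phi_n$ is diagonal in this basis, with eigenvalues $\mu_1\le1/4$, $\mu_2$ and $0$. Almost surely $\mu_1\to15a^2$ and $\mu_2/\mu_1\to1/2000$. So for large $n$,

$$\lambda_n\le\mu_1/32,\qquad\mu_2\le\mu_1/512,\qquad\overline\gamma(\lambda_n+\mu_1)\le1 .$$

Write $\beta=xu_1+yu_2+zu_3$ and define

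$$\mathcal K=\{0\le\tfrac53z\le y\le x\le1,\ z\le\tfrac13\},\qquad H=\{\beta_1+\beta_2+\beta_3\le7\}=\{8x-2y-z\le7\}.$$

The gradient step is

$$(x,y,z)\mapsto(1-\gamma\lambda_n)(x,y,z)+\gamma\big(\mu_1(1-x),\ \mu_2(1-y),\ 0\big).$$

It preserves $\mathcal K$, because $\mu_2\le\mu_1$ and the map $t\mapsto(1-\gamma\lambda_n)t+\gamma\mu_1(1-t)$ is nondecreasing and at most $1$ on $[0,1]$.

The projection onto $H$ adds $\nu(-\frac4{15},\frac13,\frac15)$ to $(x,y,z)$, for some $\nu\ge0$. It also preserves $\mathcal K$. Indeed, the inequalities $x\le1$ and $0\le\frac53z\le y$ persist. If $\nu>0$, the new point has $8x=7+2y+z$, whence $x\ge7/8$, $y\le1/2$ and $z\le3/13$.

On $\mathcal K$ we have $\beta_1,\beta_3\ge0$, so $\|\beta\|_1=\max\{8x-2y-z,\ 6x+3z\}$, and $6x+3z\le7$. Thus $\mathcal K\cap H\subset B_7\subset H$, and on $\mathcal K$ the map $P_7$ coincides with the projection onto $H$. All the iterates $(x_m,y_m,z_m)$ therefore lie in $\mathcal K\cap H$. If $\Sigma$ denotes the sum of the multipliers $\nu$ over the first $m_n$ steps, then

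$$z_{m_n}\ge\tfrac15(1-\overline\gamma\lambda_n)^{m_n}\Sigma .$$

By consistency $y_{m_n}\to1$. So for large $n$ there is a first $k\le m_n$ with $y_k>1/8$. For $m<k$ we have $x_m\le(7+2y_m+z_m)/8\le15/16$. Setting $G=\sum_{m<k}\gamma_n^{(m)}$ and summing the increments gives

$$1\ge x_k\ge G\mu_1/32-\Sigma,\qquad \tfrac18<y_k\le G\mu_2+\Sigma\le\tfrac1{16}(1+\Sigma)+\Sigma .$$

Hence $\Sigma>1/17$. Since $z_{m_n}\to0$, we get $(1-\overline\gamma\lambda_n)^{m_n}\to0$, that is, $m_n\lambda_n\to\infty$.

**Step 3: a consequence of optimality.** The remaining examples have a common form. Let $\mathcal X=\{0,3,4,5,\dots\}$ with $\mathbb P(X=0)>0$, and set

$$\varphi_1=2\varphi_2,\qquad\varphi_2=\sqrt{\kappa/5}\,\mathbf 1_{\{0\}},\qquad\varphi_s=\sqrt\kappa\,\mathbf 1_{\{s\}}\quad(s\ge3).$$

Take $R=3$ and $\beta^*=(2,1,0,0,\dots)$, so that $\beta_R^\dagger=\beta^*$. The noise is $W=\sigma(X)\xi$, where $\sigma(0)=0$ and $\xi$ is a uniform random sign independent of $X$. The law of $X$ and the other values $\sigma(s)>0$ are chosen below. Put

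$$N_{s,n}=\sum_{i\le n}\mathbf 1\{X_i=s\},\qquad T_{s,n}=\sum_{i\le n}\xi_i\mathbf 1\{X_i=s\}.$$

If the model is in $\mathcal P_p$, then (b), Step 2 and (12) show that the exact minimizer $\hat\beta$ converges to $\beta^*$ almost surely. In particular $\hat\beta_1,\hat\beta_2>0$ eventually.

Let $g=\Phi_n^*(\mathbf Y-\Phi_n\hat\beta)-\lambda_n\hat\beta$. Optimality means $\langle g,\hat\beta\rangle=R\|g\|_\infty$, so $g_s=\|g\|_\infty$ whenever $\hat\beta_s>0$. As $\varphi_1=2\varphi_2$, we obtain eventually

$$\|g\|_\infty=2g_2-g_1=\lambda_n(\hat\beta_1-2\hat\beta_2)\le3\lambda_n .$$

For $s\ge3$ we have $ng_s=\sqrt\kappa\,\sigma(s)T_{s,n}-(\kappa N_{s,n}+n\lambda_n)\hat\beta_s$. Therefore, almost surely, for all large $n$,

$$\sqrt\kappa\,\sigma(s)|T_{s,n}|\le6n\lambda_n+\kappa N_{s,n}|\hat\beta_s|\qquad\text{for every }s\ge3.\tag{16}$$

**Step 4: $\liminf n^\theta\lambda_n>0$.** Suppose not. For $j\ge1$ put $\omega=4^{j+2}$, and choose increasing integers $n=n_j\ge\omega^3$ with $n^\theta\lambda_n\le\omega^{-2}$. Divide $\{3,4,\dots\}$ into consecutive blocks. Block $j$ has $k$ points, each with probability $M/n$ and noise level $\sigma$, as follows.

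| | $k$ | $M$ | $\sigma$ |
|---|---|---|---|
| $1\le p<2$ | $\sqrt\omega$ | $1$ | $n^{1/p}/\omega$ |
| $2\le p<4$ | $\sqrt\omega$ | $n^{2/(p+2)}/\omega$ | $\sqrt M$ |
| $4\le p\le\infty$ | $\lceil n^{1/3}\rceil$ | $n^{2/3}/\omega^2$ | $1$ |

In every case $M,\sigma\ge1$ and

$$kM\sigma^p/n\le\omega^{-1/2},\qquad \sigma\sqrt M=n^{1-\theta}/\omega\ge\omega\, n\lambda_n,\qquad k\sigma/\sqrt M\ge\sqrt\omega ,$$

where $\sigma^p=1$ in the last row. By the first inequality, the blocks have total probability at most $1/4$ and the model belongs to $\mathcal P_p$.

Fix $s$ in block $j$ and $n=n_j$. Then $\mathbf ET_{s,n}^2=M$ and $\mathbf ET_{s,n}^4\le M+3M^2\le4M^2$. The Paley–Zygmund and Markov inequalities give

$$\mathbb P\big(|T_{s,n}|\ge\sqrt M/2,\ N_{s,n}\le64M\big)\ge\tfrac9{64}-\tfrac1{64}=\tfrac18 .$$

So, with probability at least $1/16$, this event occurs for at least $k/16$ points of the block. For large $j$, inequality (16) would give $|\hat\beta_s|\ge\sigma/(256\sqrt{\kappa M})$ at each of these points, and thus $\|\hat\beta\|_1\ge\sqrt\omega/(4096\sqrt\kappa)>3$. Hence (16) fails at $n_j$ with probability at least $1/16$ for all large $j$, a contradiction.

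**Step 5: condition (10).** Let $p=2$ and suppose that (10) fails for every $c$. Call a *window* the set $\mathcal J$ of all even, or all odd, integers in an interval $[J,5J/4]$. Since $(5/4)^4>2$, for every $c$ the sums $\sum_{j\in\mathcal J}e^{-cd_j}$ are unbounded as $J\to\infty$.

For each $s\ge3$ we shall choose a window with $J\ge s$ and put

$$\sigma(s)^2=2^{3J/4},\qquad\pi_s=\mathbb P(X=s)=2^{-s}2^{-3J/4}.$$

Whatever the choices, $\sum_s\pi_s\le\mathbf EW^2=1/4$.

Fix $s$. Let $n_j\in[2^j,2^{j+1})$ attain the minimum defining $d_j$, and for $j\in\mathcal J$ set

$$E_j=\big\{\sqrt\kappa\,\sigma(s)|T_{s,n_j}|>\sqrt{n_j}\,(6\sqrt{d_j}+1)\big\}.$$

The events $E_i$ with $i\le j-2$ depend only on the first $2^{j-1}$ observations. The increment $T_{s,n_j}-T_{s,2^{j-1}}$ is independent of these observations and symmetric. Its variance is at least $n_j\pi_s/2\ge2^{J/4-s-1}$. For $E_j$ to occur, it suffices that this increment exceed the threshold in the direction of the sign of $T_{s,2^{j-1}}$.

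By the Berry–Esseen theorem, the conditional probability of $E_j$ given those observations is at least

$$\mathbb P\Big(\mathcal N>(6\sqrt{d_j}+1)\sqrt{2^{s+1}/\kappa}\Big)-C_s2^{-J/8}\ \ge\ a_se^{-c_sd_j}-C_s2^{-J/8}.$$

Here $\mathcal N$ is standard normal, and $a_s,c_s,C_s>0$ depend only on $s$ and $\kappa$. Consequently

$$\mathbb P(\text{no }E_j\text{ occurs})\le\exp\Big(-a_s\sum_{j\in\mathcal J}e^{-c_sd_j}+C_sJ2^{-J/8}\Big).$$

Also, by Markov's inequality,

$$\mathbb P\big(3\kappa N_{s,n_j}>\sqrt{n_j}\ \text{ for some }j\in\mathcal J\big)\le3\kappa\pi_s\sum_{j\in\mathcal J}\sqrt{n_j}\le5\kappa J2^{-J/8}.$$

Choose the window so that both bounds are at most $1/4$. Since $n_j\lambda_{n_j}=\sqrt{n_jd_j}$ and $|\hat\beta_s|\le3$, inequality (16) fails for some $n\ge2^s$ with probability at least $1/2$. This is true for every $s$, a contradiction. The proof of Theorem 1 is complete. □

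## Appendix A. Auxiliary results

We first prove the strong laws for $Q_n$ and $Z_n$. The letter $C$ denotes constants that do not depend on the sample size.

Let $(U_s)_{s\in\Gamma}$ be auxiliary independent variables with density $\frac2\pi(1+u^2)^{-2}$. They are symmetric and have variance one. Given scales $t_s>0$ and a finite set $F\subset\Gamma$, put $U^F=(t_sU_s\mathbf 1_{\{s\in F\}})_s$. The next lemma is the change of measure argument of Dalalyan and Tsybakov (2008, 2012), in the form we need.

**Lemma 1.** *Let $G,H$ be random continuous functions on $\ell^2(\Gamma)$ with at most quadratic growth. Suppose that $\mathbf Ee^{G(g)}\le1$ for every $g$, and that $H(h)\le\mathbf E_UG(h+U^F)$ whenever $h$ is supported in a finite set $F$. Define*

$$\Lambda=\sup_h\Big\{H(h)-2\sum_s\log(1+h_s^2/t_s^2)\Big\},$$

*where $h$ ranges over finitely supported vectors. Then $\mathbf Ee^\Lambda\le1$.*

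*Proof.* Let $\pi_F$ be the density of $U^F$ on $\mathbb R^F$, and let $h$ be supported in $F$. By translation and Jensen's inequality,

$$\log\int e^G\pi_F=\log\mathbf E_U\Big[e^{G(h+U^F)}\frac{\pi_F(h+U^F)}{\pi_F(U^F)}\Big]\ge H(h)-2\sum_{s\in F}\mathbf E\log\frac{1+(U_s+h_s/t_s)^2}{1+U_s^2}.$$

By symmetry, the last fraction has mean at most $1+h_s^2/t_s^2$. A second use of Jensen's inequality shows that the supremum $\Lambda_F$ over vectors supported in $F$ satisfies $e^{\Lambda_F}\le\int e^G\pi_F$. Take expectations and let $F$ increase to $\Gamma$. □

**Proposition 3.** *For every $r>0$, $Q_n=o(n^{-2/3})$ with probability 1.*

*Proof.* Put $M=\kappa r^2$, $\chi(y)=\min\{\|y\|^2,M\}$, and

$$G(g)=M^{-1}\sum_{i\le n}\Big(\tfrac12\mathbf E\chi(f_g(X))-\chi(f_g(X_i))\Big).$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbf Ee^{G(g)}\le1$. One of the vectors $y\pm y'$ always has norm at least $\|y\|$, so

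$$\tfrac12\chi(f_h(x))\le\mathbf E_U\chi(f_{h+U^F}(x))\le\|f_h(x)\|^2+\sum_st_s^2\|\varphi_s(x)\|^2 .$$

For $h\in B_r$ we have $\chi(f_h(x))=\|f_h(x)\|^2$. Lemma 1 therefore gives

$$nQ_n\le\sum_{i\le n}\sum_st_s^2\|\varphi_s(X_i)\|^2+M\Lambda_n+2M\sup_{h\in B_r}\sum_s\log(1+h_s^2/t_s^2),\qquad\mathbf Ee^{\Lambda_n}\le1.$$

Fix $\eta>0$ and a finite set $F_0$. Take $t_s=n^{-1/2}$ on $F_0$ and $t_s=n^{-1/3}/\eta$ elsewhere. The last supremum is then at most $|F_0|\log(1+nr^2)+2\eta rn^{1/3}$. By the Borel–Cantelli lemma, $\Lambda_n\le2\log n$ eventually. The strong law of large numbers now gives, almost surely,

$$\limsup_nn^{2/3}Q_n\le\eta^{-2}\,\mathbf E\sum_{s\notin F_0}\|\varphi_s(X)\|^2+4M\eta r .$$

Let $F_0$ increase to $\Gamma$, and then let $\eta\to0$. □

We shall use the following inequality, a case of Theorem 3.5 in Pinelis (1994). If $a_i$ are vectors in a Hilbert space and $\xi_i$ are independent uniform signs, then

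$$\mathbb P\Big(\Big\|\sum_i\xi_ia_i\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_i\|a_i\|^2}\Big),\qquad x>0.\tag{A.1}$$

**Proposition 4.** *Consider a model in $\mathcal P_p$ with $p>1$. Assume $\liminf n^\theta\lambda_n>0$ and, if $p=2$, also (10). Then for every $r>0$, $Z_n=o(\lambda_n)$ with probability 1.*

*Proof.* We may assume $p\le4$. Throughout the proof $N=2^j$ runs over the powers of two, and

$$A=N^{1-\theta},\qquad L=N\min_{N\le n<2N}\lambda_n .$$

By hypothesis $L\ge c_0A$ for some $c_0>0$. Call a sequence of nonnegative variables $(S_N)$ *negligible* if

$$\sum_N\mathbf E(S_N/L-\epsilon)_+<\infty\qquad\text{for every }\epsilon>0 .$$

It suffices to check this with $A$ in place of $L$. A finite sum of negligible sequences is negligible.

*Reduction.* The variable $Z_n$ is integrable and is a countable supremum of empirical means. Hence $(Z_n)$ is a reverse submartingale for the usual exchangeable filtration. Doob's inequality, applied to $(Z_n-a)_+$, gives

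$$\mathbb P\Big(\sup_{n\ge N}Z_n>2a\Big)\le\mathbf E(Z_N-a)_+/a .$$

Taking $a=\epsilon L/N$ and using the Borel–Cantelli lemma, we see that it is enough to prove that $(NZ_N)$ is negligible.

Let $\xi_i$ be independent uniform signs, independent of the sample. For $I\subset\{1,\dots,N\}$ put

$$\Psi_I(h)=\sum_{i\in I}\Big(4\xi_i\langle W_i,f_h(X_i)\rangle-\tfrac12\|f_h(X_i)\|^2\Big),\qquad S(I)=\sup_{h\in B_r}\Psi_I(h).$$

Condition on the inputs, and let $\mathbf W'$ be a conditionally independent copy of $\mathbf W$. Every nonnegative continuous convex function $\psi$ satisfies

$$\mathbf E\psi(\mathbf W)\le\mathbf E\psi(\mathbf W-\mathbf W')=\mathbf E\psi\big((\xi_i(W_i-W_i'))_i\big)\le\mathbf E\psi\big((2\xi_iW_i)_i\big).$$

As $(NZ_N/L-\epsilon)_+$ is convex in $\mathbf W$, it suffices to show that $S(\{1,\dots,N\})$ is negligible.

The function $S$ is subadditive over disjoint sets, and

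$$0\le S(I)\le4r\Big\|\sum_{i\in I}\xi_i\Phi_{X_i}^*W_i\Big\|_2 .\tag{A.2}$$

Given $b=b_N\in[0,A]$, let $S_1,S_2,S_3$ be the values of $S$ on the indices where $\|W_i\|$ lies in $(0,b]$, $(b,A]$ and $(A,\infty)$ respectively. Indices with $W_i=0$ contribute nothing. For $p<2$ we take $b=0$. For $p\ge2$ we shall take

$$b=\delta_N\sqrt A,\qquad0<\delta_N\le1,\qquad\sum_N\delta_N^8<\infty.\tag{A.3}$$

*Large values.* Set $p'=1/(1-\theta)$, so that $1<p'\le\min\{p,3\}$. Summing geometric series under the expectation gives, for any $k>p'$,

$$\sum_N\frac NA\,\mathbf E\big[\|W\|\mathbf 1_{\{\|W\|>A\}}\big]+\sum_N\frac N{A^k}\,\mathbf E\big[\|W\|^k\mathbf 1_{\{\|W\|\le A\}}\big]\le C\,\mathbf E\|W\|^{p'}<\infty.\tag{A.4}$$

By (A.2) and (A.4), $\sum_N\mathbf ES_3/A<\infty$. Thus $S_3$ is negligible.

*Intermediate values.* Let

$$q=A^{-2}\sum_{i\le N}\|W_i\|^2\mathbf 1_{\{b<\|W_i\|\le A\}} .$$

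By (A.4) with $k=4$, we have $\sum_N\operatorname{Var}q<\infty$. By (A.1) and (A.2), conditionally on the sample,

$$\mathbb P_\xi(S_2>xA)\le2e^{-x^2/(Kq)},\qquad K=32\kappa r^2.\tag{A.5}$$

We distinguish three cases, using $(x-\epsilon)_+\le\epsilon^{1-k}x^k$ in the first two.

If $p<2$, then $\mathbf E(S_2/A)^2\le C\,\mathbf Eq$. This is summable by (A.4) with $k=2$.

If $2<p\le4$, put $u=\|W\|/\sqrt A$ and

$$e_N=\mathbf E\big[\|W\|^p\min\{u,1/u\}^{p-2}\big].$$

As $N$ varies, $u$ runs through a geometric progression, so $\sum_Ne_N\le C\,\mathbf E\|W\|^p$. Choose $\delta_N^8=\min\{1,e_N+1/N\}$, which satisfies (A.3). Since $N=A^{(p+2)/2}$,

$$\mathbf Eq\le\mathbf E\big[\|W\|^pu^{2-p}\mathbf 1_{\{u>\delta_N\}}\big]\le\delta_N^{-4}e_N .$$

Hence $(\mathbf Eq)^2\le e_N$ for large $N$. It follows that $\mathbf E(S_2/A)^4\le C(\operatorname{Var}q+(\mathbf Eq)^2)$ is summable.

If $p=2$, take $\delta_N=N^{-1/8}$. Then

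$$\mathbf Eq=\mathbf E\big[\|W\|^2\mathbf 1_{\{2^{j/8}<\|W\|\le2^{j/2}\}}\big]\to0 .$$

The ratio $x_N=L/A$ satisfies $x_N^2\ge\max\{c_0^2,d_j/2\}$. Integrating (A.5) gives

$$\mathbf E_\xi(S_2/L-\epsilon)_+\le C\sqrt q\,\exp\big(-\epsilon^2x_N^2/(Kq)\big).$$

Let $q_0=\epsilon^2/(4Kc)$, with $c$ as in (10). When $q\le q_0$, split the exponential into two equal factors. One is at most $e^{-cd_j}$ and the other at most $C\sqrt q$. When $q>q_0$ and $\mathbf Eq\le q_0/2$, we have $\sqrt q\le C(q-\mathbf Eq)^2$. So for large $N$,

$$\mathbf E(S_2/L-\epsilon)_+\le Ce^{-cd_j}\,\mathbf Eq+C\operatorname{Var}q .$$

For a fixed value of $\|W\|$, the indices $j$ with $2^{j/8}<\|W\|\le2^{j/2}$ lie in an interval $[J,4J]$. Thus (10) gives $\sum_je^{-cd_j}\mathbf Eq\le C\,\mathbf E\|W\|^2$.

In all three cases $S_2$ is negligible.

*Small values.* Only the range $2\le p\le4$ needs treatment. Fix $\epsilon>0$, and put $\eta=\epsilon/(960r)$ and $\tau=\eta A$. Let $\sigma_l=2^l$. Sums over $l$ run over all $l\in\mathbb Z$ with $\sigma_l<2b$. Define

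$$I_l=\big\{i\le N:\sigma_l/2<\|W_i\|\le\min(\sigma_l,b)\big\},\qquad v_{l,s}=\mathbf E\big[\|\varphi_s(X)\|^2\mathbf 1_{\{\sigma_l/2<\|W\|\le\sigma_l\}}\big],$$

$$w_{l,s}=\frac{N\sigma_l^2v_{l,s}}{\tau^2},\qquad t_{l,s}^2=\frac{\sigma_l^4}{\tau^2(1+w_{l,s})},\qquad V_l=\sum_{i\in I_l}\sum_st_{l,s}^2\|\varphi_s(X_i)\|^2 .$$

Condition on the sample. Since $\cosh x\le e^{x^2/2}$, the function $G=\Psi_{I_l}/(16\sigma_l^2)$ satisfies $\mathbf E_\xi e^{G(g)}\le1$. Apply Lemma 1 with the scales $t_{l,s}$ and with $H=G-V_l/(32\sigma_l^2)$. For all finitely supported $h$ we get

$$\Psi_{I_l}(h)\le\tfrac12V_l+16\sigma_l^2\Lambda_l+32\sigma_l^2\sum_s\Big[\log(1+w_{l,s})+\log\big(1+\tau^2h_s^2/\sigma_l^4\big)\Big],\tag{A.6}$$

where $\mathbf Ee^{\Lambda_l}\le1$.

We sum (A.6) over the levels before taking the supremum in $h$. This costs no logarithmic factor, because for $y\ge0$

$$\sum_l\sigma_l^2\log(1+y^2/\sigma_l^4)\le10y .$$

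Indeed, the terms with $\sigma_l^2\ge y$ add up to at most $4y/3$, by $\log(1+u^2)\le u^2$. The others add up to at most $8y$, by $\log(1+u^2)\le4\sqrt u$. Using this with $y=\tau|h_s|$, we obtain

$$S_1\le\tfrac12V+32D+320\tau r+16T,\tag{A.7}$$

where

$$V=\sum_lV_l,\qquad D=\sum_{l,s}\sigma_l^2\log(1+w_{l,s}),\qquad T=\sum_l\sigma_l^2(\Lambda_l)_+ .$$

We claim that the deterministic quantity $D$ is $o(A)$. For fixed $(l,s)$, the corresponding term of $D/A$ is $O(\log N/A)$ and tends to zero. Since $N/A^3=A^{(p-4)/2}$ and $\sigma_l<2\sqrt A$, this term is at most

$$\frac{N\sigma_l^4v_{l,s}}{\eta^2A^3}\le4\eta^{-2}\sigma_l^pv_{l,s}.$$

The sum of $\sigma_l^pv_{l,s}$ over all $l\in\mathbb Z$ and $s\in\Gamma$ is at most $2^p\kappa\,\mathbf E\|W\|^p$. The claim follows by dominated convergence.

Next, $\mathbf EV\le D$, because $w/(1+w)\le\log(1+w)$. Moreover $V$ is a sum of $N$ independent variables with values in $[0,16\kappa/\eta^2]$, so $\operatorname{Var}V\le CD\le CA$. Finally, $\mathbf E(\Lambda_l)_+^4\le24$, and Minkowski's inequality gives $\mathbf ET^4\le Cb^8=C\delta_N^8A^4$.

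We have $320\tau r=\epsilon A/3$, and $33D\le\epsilon A/3$ for large $N$. For such $N$, (A.7) yields

$$\mathbf E(S_1/A-\epsilon)_+\le\frac{\mathbf E|V-\mathbf EV|}A+\mathbf E\Big(\frac{16T}A-\frac\epsilon3\Big)_+\le CA^{-1/2}+C\delta_N^8 .$$

This is summable by (A.3), so $S_1$ is negligible. □

It remains to prove the lower bounds used in Corollary 1. Part (ii) follows the method for individual lower rates in Chapter 3 of Györfi et al. (2002).

**Proposition 5.** *Let $p>1$ and $R>0$. Consider scalar models in $\mathcal P_p$ with $R_\infty\le R$, input space $\mathcal X=\{0,1,2,\dots\}$ and dictionary $\varphi_s=\sqrt\kappa\,\mathbf 1_{\{s\}}$, $s\ge1$.*

*(i) Suppose that $\lambda_n\to0$, $m_n\lambda_n\to\infty$ and $\limsup n^\theta\lambda_n=\infty$. Then for one of these models, $\limsup_n n^\theta\|f_{R,n}-f^*\|_\rho^2=\infty$ with positive probability.*

*(ii) For every positive sequence $\epsilon_n\to0$ and every sequence of estimators $\hat f_n$, one of these models satisfies*

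$$\limsup_n\mathbb P\big(\|\hat f_n-f^*\|_\rho^2\ge\epsilon_nn^{-\theta}\big)\ge1/8 .$$

*Proof.* (i) Take $W=0$ and $\beta_s^*=R2^{-s}$. Then $\|\Phi_n^*\mathbf Y\|_2\le\kappa R$ whatever the law of $X$. By (12), we can choose increasing integers $n=n_s$, independently of that law, such that

$$n^\theta\lambda_n\ge8^s,\qquad\lambda_n\le\kappa2^{-s},\qquad\|\beta_{R,n}-\hat\beta\|_2\le\beta_s^*/4 .$$

Set $\mathbb P(X=s)=\lambda_{n_s}/(2\kappa)$, and put the remaining mass at $0$. Let $N_{s,n}$ be the number of indices $i\le n$ with $X_i=s$. The unconstrained minimizer of $\mathcal E$ has coordinates $\beta_s^*\kappa N_{s,n}/(\kappa N_{s,n}+n\lambda_n)$. It lies in $B_R$, so it equals $\hat\beta$.

At $n=n_s$, Markov's inequality gives $\hat\beta_s\le\beta_s^*/2$ with probability at least $1/2$. On this event

$$\|f_{R,n}-f^*\|_\rho^2\ge\frac{\lambda_n}2\Big(\frac{\beta_s^*}4\Big)^2\ge\frac{2^sR^2}{32}\,n^{-\theta}.$$

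With probability at least $1/2$, this happens for infinitely many $s$.

(ii) By rescaling the outputs we may assume $R\sqrt\kappa=1$. For $j\ge1$ put $\eta=2^{-j-2}$, and choose increasing integers $n=n_j$ with $\epsilon_n\le\eta^3/32$. Set

$$(k,\pi,\sigma,u)=\begin{cases}(1,\ n^{-\theta},\ n^{1/p},\ n^{-1/p}),&p<2,\\(1,\ n^{-\theta},\ n^{1/(p+2)},\ 1),&2\le p<4,\\(\lceil n^{1/3}\rceil,\ 1,\ 1,\ 1),&p\ge4.\end{cases}$$

In all cases

$$\sigma u\ge1,\qquad\pi u\sigma^p=1,\qquad n\pi\le k^3\sigma^2u,\qquad\pi/k^2\ge n^{-\theta}/4 .$$

Divide $\{1,2,\dots\}$ into consecutive blocks, block $j$ having $k$ points of probability $\eta\pi/k$ each. On the remaining event let $X=Y=0$. Given signs $\zeta_s$, define for $s$ in block $j$

$$\mathbb P(Y=\pm\sigma\,|\,X=s)=\tfrac u2(1\pm\zeta_s\alpha),\qquad\mathbb P(Y=0\,|\,X=s)=1-u,\qquad\alpha=\frac\eta{k\sigma u}\le\frac18 .$$

Then $f^*(s)=\zeta_s\eta/k$, so $R_\infty\le R$. Block $j$ contributes $\eta$ to $\mathbf E|Y|^p$ when $p<4$, and $Y$ is bounded when $p\ge4$. Hence the model is in $\mathcal P_p$.

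Two sign sequences that differ at a single point of block $j$ give laws of the first $n=n_j$ observations whose Kullback–Leibler divergence is

$$n\,\frac{\eta\pi}k\,u\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3\eta^3n\pi}{k^3\sigma^2u}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Now draw the signs independently and uniformly. Then $\mathbb P(\zeta_s\hat f_n(s)\le0)\ge1/4$ at every point of block $j$. So, with probability at least $1/8$, this occurs for at least $k/8$ of its points, and in that case

$$\|\hat f_n-f^*\|_\rho^2\ge\frac k8\cdot\frac{\eta\pi}k\cdot\frac{\eta^2}{k^2}\ge\epsilon_nn^{-\theta}.$$

The reverse Fatou lemma provides a fixed sign sequence for which the upper limit of the probability of this inequality is at least $1/8$. □
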